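# Sharp Bounds for Spurious Occupational Correlation in Pure-Jump Semimartingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the occupational correlation between a price and its spot volatility can be when volatility is independent of the price shocks and otherwise arbitrary. Suppose the driver is symmetric $\beta$-stable with $\beta\in(1,2)$ and the drift is bounded by a multiple of volatility. Then the worst-case probability that the absolute correlation reaches $r$ is of exact order $(1-r^2)^{1+\beta/2}$. The same holds for the $p$th power of volatility if $p\ge\beta/2$, while for smaller powers and for log-volatility the worst-case probability is one. For $p\ge1$ and zero drift, the worst case over all symmetric Lévy drivers is asymptotic to $4(1-r^2)$ as $r\to1$. We also obtain two results on Yule's nonsense correlation. Between a symmetric Lévy process and an arbitrary independent path, the worst-case tail is asymptotic to $1-r^2$. Between independent symmetric stable processes with indices $\alpha,\beta<2$, the tail is of exact order $(1-r^2)^{1+(\alpha+\beta)/2}$.

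## 1 Introduction

The dependence between prices and volatility is usually measured through their Brownian shocks. A pure-jump price has no such shocks, and Chen, Li, Xie and Yan (2026) therefore compare the levels of the two paths. With the sample period normalized to $[0,1]$, they use the occupational correlation

$$
\operatorname{Corr}(Y,X)\equiv\frac{\int_0^1(Y_t-\bar Y)(X_t-\bar X)\,dt}{\big(\int_0^1(Y_t-\bar Y)^2dt\int_0^1(X_t-\bar X)^2dt\big)^{1/2}},\tag{1}
$$

where $X$ is the log-price, $Y=\sigma$ is the spot volatility, and bars denote time averages. They show that (1) can be estimated consistently, and they report $-0.29$ for Bitcoin and $0.41$ for the TRUMP token. The target (1) is itself random, and it does not vanish when volatility is independent of the price shocks. We ask how large it can be by chance when nothing else is known about volatility.

For two independent Brownian motions, (1) is the nonsense correlation of Yule (1926), which underlies the theory of spurious regression (Granger and Newbold 1974; Phillips 1986). Ernst, Shepp and Wyner (2017) compute its variance and Ernst, Rogers and Zhou (2019) its higher moments. The preprint *Exact Laws* (2026) derives exact distributions for Gaussian walks, and Xie and Zhu (2026) treat rank correlations of finite-variance walks. Under infinite variance, regression statistics are known to converge to functionals of stable processes (Phillips 1990; Tsay 1999). We know of no earlier tail result for (1) with jump processes, and of no bound that is uniform over the second path.

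The volatility problem needs such uniformity, because the law of $\sigma$ is unspecified. Moreover, $\sigma$ multiplies the price shocks, so the two paths are dependent even under the null hypothesis. A burst of volatility can produce a price move at just the time needed for a high correlation. It is therefore not obvious that any critical value below one is valid.

We show that the answer depends on the scale on which volatility is measured (Theorem 1). For a symmetric $\beta$-stable driver with $\beta<2$, and a drift dominated by volatility, the worst-case tail of $\operatorname{Corr}(\sigma^p,X)$ is of exact order $(1-r^2)^{1+\beta/2}$ if $p\ge\beta/2$. It equals one if $p<\beta/2$. For zero drift and $p\ge1$, we then let the driver range over all symmetric Lévy processes and find the worst-case tail with its sharp constant (Theorem 2). The same method gives the tail order in Yule's problem for two symmetric stable processes (Theorem 3).

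The proofs rest on a deterministic dichotomy. A path may vary appreciably on many disjoint intervals, in which case the price must move in the right direction on each. Otherwise the path has a short steep edge and a long high plateau, in which case the price must move on the edge and stay still on the plateau. These events involve disjoint sets of increments, so their probabilities multiply.

Section 2 treats stable drivers and Section 3 contains the extensions. Section 4 discusses empirical use, and Section 5 concludes. The proofs are in the Appendix.

## 2 Occupational correlation in stable-driven models

Section 2.1 states the model and the null hypothesis, and Section 2.2 gives the uniform tail bound. We set (1) to zero when its denominator vanishes. We write $u(r)\asymp v(r)$ if the ratio is bounded above and away from zero for $r\in(0,1)$, and $u(r)\sim v(r)$ if it tends to one as $r\uparrow1$.

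### 2.1 The settings

The price process is

$$
X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_{s-}\,dZ_s,\qquad t\in[0,1],\tag{2}
$$

where $Z$ is a Lévy process.

**Assumption 1.** The process $\sigma$ is positive, càdlàg, and independent of $Z$.

**Assumption 2.** (i) $\mathbb E[e^{iuZ_t}]=\exp(-t|u|^\beta/2)$ for some $\beta\in(0,2]$. (ii) $|b_t|\le\lambda\sigma_t$ for all $t$ and a constant $\lambda\ge0$, with $\lambda=0$ if $\beta\le1$.

Assumption 1 is the null hypothesis of no leverage. It allows volatility to trend, jump, or be rough, and it imposes no moment conditions. Assumption 2 restricts only the size of the drift, which may depend on $Z$ in any way. The case $\beta=2$ is the Brownian benchmark. A sample period $[0,T]$ reduces to $[0,1]$ by rescaling time, which replaces $\lambda$ with $\lambda T^{1-1/\beta}$.

### 2.2 A uniform tail bound

For fixed $\beta$ and $\lambda$, and for $p>0$, define

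$$
\Pi_\beta(r;p)\equiv\sup_{\sigma,b}\mathbb P\big(|\operatorname{Corr}(\sigma^p,X)|\ge r\big),
$$

where the supremum is over all models satisfying Assumptions 1 and 2.

**Theorem 1.**

*(i) If $\beta<2$ and $p\ge\beta/2$, then*
$$\Pi_\beta(r;p)\asymp(1-r^2)^{1+\beta/2},$$
*with constants that depend only on $\beta$ and $\lambda$.*

*(ii) If $\beta=2$ and $p\ge1$, then $\Pi_2(r;p)=O((1-r^2)^k)$ for every $k$.*

*(iii) If $p<\beta/2$, then $\Pi_\beta(r;p)=1$ for every $r<1$. The same is true with $\log\sigma$ in place of $\sigma^p$.*

Parts (i) and (ii) always cover volatility ($p=1$) and variance ($p=2$). The sample correlation of $n$ independent, uncorrelated normal pairs has a tail of order $(1-r^2)^{(n-2)/2}$. In this sense a continuously observed pure-jump price is worth $4+\beta$ observations in the worst case. Part (ii) shows that the polynomial tail is caused by the jumps.

The threshold $\beta/2$ comes from short bursts of volatility. A burst of height $v$ and duration $w$ moves the price by about $(v^\beta w)^{1/\beta}$, and it adds about $v^{2p}w$ to the occupational variance of $\sigma^p$. If $2p<\beta$, the burst can dominate the price path while leaving almost no trace in $\sigma^p$. Part (i) shows that no arrangement of bursts, on any number of time scales, changes the order of the tail once $2p\ge\beta$.

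Here $p$ specifies the transformation of volatility that enters (1). It need not equal the power index used to estimate spot volatility.

## 3 Extensions to Lévy drivers and to Yule's problem

Section 3.1 makes the bound uniform in the driver. Section 3.2 specializes both paths to stable processes.

### 3.1 Uniform bounds for the class of symmetric Lévy drivers

**Assumption 3.** The process $Z$ is a symmetric Lévy process, and $b=0$.

This class contains the symmetric tempered stable, normal inverse Gaussian, and compound Poisson processes, with or without a Brownian part. Define

$$
\Pi(r;p)\equiv\sup_{\sigma,Z}\mathbb P\big(|\operatorname{Corr}(\sigma^p,X)|\ge r\big),\qquad
\Pi^{\mathrm Y}(r)\equiv\sup_{Y,Z}\mathbb P\big(|\operatorname{Corr}(Y,Z)|\ge r\big).
$$

The first supremum is taken under Assumptions 1 and 3. The second is over all symmetric Lévy processes $Z$ and all càdlàg processes $Y$ independent of $Z$.

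**Theorem 2.** *Let $\kappa\equiv(1-r^2)/r^2$. There is an absolute constant $K$ such that the following hold.*

*(i) For each $p\ge1$,*
$$1-e^{-4\kappa}\le\Pi(r;p)\le K(1-r^2),\qquad \Pi(r;p)\sim4(1-r^2).$$

*(ii) For Yule's problem,*
$$\tanh\kappa\le\Pi^{\mathrm Y}(r)\le K(1-r^2),\qquad \Pi^{\mathrm Y}(r)\sim1-r^2.$$

The condition $p\ge1$ is necessary by Theorem 1(iii). The factor four between the two parts measures the effect of letting the comparison path scale the shocks. Volatility can be nearly zero for most of the sample, and it then suppresses the jumps that would otherwise spoil the fit.

### 3.2 Two independent stable processes

If the second path is also stable, it must supply a dominant jump of its own, and the exponent increases accordingly.

**Theorem 3.** *Let $Y$ and $Z$ be independent symmetric stable Lévy processes with indices $\alpha,\beta\in(0,2)$. Then*
$$\mathbb P\big(|\operatorname{Corr}(Y,Z)|\ge r\big)\asymp(1-r^2)^{1+(\alpha+\beta)/2}.$$

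Measured by the tail, the pair is worth $4+\alpha+\beta$ observations, which is always fewer than eight. *Exact Laws* (2026) makes a related comparison for Brownian paths, based on variances, and finds four to five observations.

## 4 Implications for empirical work

The upper bounds transfer to any consistent estimator $\widehat{\operatorname{Corr}}_n$ of $\operatorname{Corr}(\sigma,X)$, such as the plug-in estimator of Chen et al. (2026) under their conditions. Indeed, the portmanteau theorem gives $\limsup_n\mathbb P(|\widehat{\operatorname{Corr}}_n|\ge r)\le\Pi_\beta(r;1)$ in each null model.

Critical values that do not depend on the volatility model therefore exist, but they can be very large. By Theorem 2, a 5% critical value that is valid for all symmetric Lévy drivers must exceed $0.993$ for the price–volatility correlation and $0.975$ in Yule's problem. These two figures come from extremely heavy-tailed drivers, and they are not the critical values for a given $\beta$.

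With zero drift, a practical alternative is the classical sign randomization test (Lehmann and Romano 2005). Given $\sigma$, the returns are independent and symmetric. Flipping their signs at random preserves their law and leaves every power-variation estimate of volatility unchanged. Recomputing the correlation on the flipped price paths thus gives a test that is valid in finite samples. Bicki and Akdogan (2026) use sign shuffles of cryptocurrency returns in a related way.

## 5 Concluding remarks

Under a symmetric stable driver, the occupational correlation between the price and $\sigma^p$ admits critical values free of the volatility model exactly when $p\ge\beta/2$. For $p\ge1$ and zero drift, they can also be chosen free of the symmetric Lévy driver. We have not determined the leading constants in Theorems 1(i) and 3. We also do not know whether the lower bounds in Theorem 2, which are sharp as $r\uparrow1$, are equalities for fixed $r$.

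## Appendix: Proofs

### A.1 Conventions

For an interval $J$, let $y_J$ be the mean of a function $y$ on $J$, and put
$$\|y\|_J^2\equiv\int_J(y-y_J)^2,\qquad\|y\|\equiv\|y\|_{[0,1]}.$$
This seminorm increases with $J$, and its square is superadditive over non-overlapping intervals. Lebesgue measure is denoted by $|\cdot|$.

For the upper bounds we condition on $\sigma$, or on $Y$ in Yule's problem. It then suffices to consider a deterministic càdlàg $f\ge0$ with $\|f\|=1$, and $\sigma=f^a$. Here $a=1/p$ in the volatility problem. In Yule's problem $a=0$, $\sigma\equiv1$, and $f$ is an affine function of $Y$. We treat two cases together.

* *Stable case:* Assumption 2 holds, $0\le a\le2/\beta$, and $\omega\equiv2+\beta$.
* *Lévy case:* Assumption 3 holds, $0\le a\le1$, $\lambda\equiv0$, and $\omega\equiv2$.

The constants $K<\infty$ and $q\in(0,1)$ depend only on $(\beta,\lambda)$ in the stable case and are absolute in the Lévy case. Subscripts show further dependence.

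Let $\delta\equiv\sqrt{1-r^2}$ and $E\equiv\{|\operatorname{Corr}(f,X)|\ge r\}$. On $E$, the least squares slope $c\ne0$ satisfies

$$\|f-cX\|_J\le\delta\quad\text{for every interval }J.\tag{3}$$

A *contrast* on $J$ is a bounded function $\phi$ supported in $J$ with $\int\phi=0$ and $\int\phi^2=1$. Then $|\int y\phi|\le\|y\|_J$. The function $\Phi_u\equiv\int_u^1\phi$ is supported in $J$, and $|\Phi|\le|J|^{1/2}$. Integration by parts gives

$$\Big|\int X\phi-\xi_\phi\Big|\le d_\phi,\qquad\xi_\phi\equiv\int\sigma_{u-}\Phi_u\,dZ_u,\quad d_\phi\equiv\lambda\int\sigma|\Phi|.$$

The variables $\xi_\phi$ for non-overlapping intervals are independent. If $\|f\|_J\ge2\delta$, then by (3) the contrast $\phi_J\equiv(f-f_J)\mathbf 1_J/\|f\|_J$ satisfies

$$c\int X\phi_J\ge\delta\quad\text{on }E.\tag{4}$$

Let $\varsigma^2$ be the Gaussian variance and $\nu$ the Lévy measure of $Z$. As in Pruitt (1981), put
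$$H(x)\equiv\varsigma^2x^{-2}+\int(1\wedge z^2x^{-2})\,\nu(dz),\qquad H(0)\equiv H(0+).$$
This function is continuous on $(0,\infty)$ and decreases to zero. It satisfies $H(x/y)\le(1\vee y^2)H(x)$. In the stable case, $H(x)=H(1)x^{-\beta}$.

The corresponding function for the infinitely divisible variable $\xi_\phi$ is
$$H_\phi(x)=\int_{\{\sigma\Phi\ne0\}}H\big(x/|\sigma_u\Phi_u|\big)\,du.$$

### A.2 Auxiliary lemmas

Part (iii) of the first lemma is a weak form of the classical concentration inequality (Esseen 1968).

**Lemma 1.** *For every contrast $\phi$:*

*(i) $\mathbb P(\xi_\phi+d_\phi>0)\le q$;*

*(ii) $\mathbb P(|\xi_\phi|+d_\phi>x)\le KH_\phi(x)$ for $x\ge0$;*

*(iii) $\mathbb P(|\xi_\phi|-d_\phi\le x)\le q$ if $x>0$ and $H_\phi(x)\ge8$.*

*In the stable case with $\beta=2$, the bound in (ii) can be replaced by $K_kH_\phi(x)^k$ for any $k\ge1$.*

*Proof.* In the stable case, $\xi_\phi$ has the law of $sZ_1$ with $s^\beta=\int|\sigma\Phi|^\beta$. Also $H_\phi(x)=H(1)(s/x)^\beta$, and $d_\phi\le\lambda s$ by Hölder's inequality. The claims follow because $Z_1$ has full support and a tail that is $O(x^{-\beta})$, or Gaussian if $\beta=2$.

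In the Lévy case, $d_\phi=0$ and (i) follows from symmetry. For (ii), remove the jumps of $\xi_\phi$ larger than $x$ and apply Chebyshev's inequality to the rest. The case $x=0$ follows by taking limits.

For (iii), suppose that $\mathbb P(|\xi_\phi|\le x)>0.9$. For $0\le t\le1/x$ we then have $\mathbb E\cos(t\xi_\phi)\ge0.9\cos1-0.1>1/3$. Average the characteristic exponent over these $t$, and use $1-y^{-1}\sin y\ge(1\wedge y^2)/7$. This gives $H_\phi(x)\le7\log3<8$. ∎

The next lemma says that the price rarely stays still where volatility is high.

**Lemma 2.** *Let $I$ be an interval of length $\ell$, and let $s>0$ satisfy $|\{t\in I:\sigma_t<s\}|\le\ell/8$. There is a variable $R$, determined by the increments of $Z$ on $I$, such that $0\le R\le\|X\|_I$ and*
$$G\equiv\ell H\big(R/(s\sqrt\ell)\big)$$
*satisfies $\mathbb E[G^k]\le K_k$ for every $k\ge1$.*

*Proof.* For $m\ge1$, divide $I$ into $m$ cells of length $h=\ell/m$. On each cell take the Haar contrast, which equals $\pm h^{-1/2}$ on the two halves. Let $R$ be the supremum of $(|\xi_\phi|-d_\phi)_+$ over all these contrasts and all $m$. Then $R\le\|X\|_I$.

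In at least $m/2$ cells, the set $\{\sigma<s\}$ has measure at most $h/4$. Since $|\Phi|\ge\sqrt h/4$ on the middle half of a cell, each of these cells has

$$H_\phi(xs\sqrt\ell)\ge\frac h4H(4x\sqrt m)\ge\frac{\ell H(x)}{64m^2}.$$

If $\ell H(0)\le512m^2$, then $G\le512m^2$. Otherwise choose $x>0$ with $\ell H(x)=512m^2$. The event $G>512m^2$ implies $R<xs\sqrt\ell$. Lemma 1(iii) and independence now give $\mathbb P(G>512m^2)\le q^{m/2}$. ∎

Fix $A\ge2$ and let $\theta\in(0,1]$. Two non-overlapping intervals $U$ (the edge) and $I$ (the plateau) form a *$\theta$-pair at level $V>0$* if

$$\|f\|_U\ge2\delta,\qquad\|f\|_I\le A\delta,\qquad\int_U\Big(1+\frac{f^2}{V^2}\Big)\le\theta^2|I|,\qquad|\{t\in I:f_t<V/2\}|\le\frac{|I|}8.$$

Lemma 2 then applies to $I$ with $s=(V/2)^a$.

**Lemma 3.** *For a $\theta$-pair, $E$ is contained in an event $E(U,I)$ that is determined by the increments of $Z$ on $U\cup I$ and satisfies*
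$$\mathbb P(E(U,I)\mid R)\le K_A\theta^\omega G,\qquad\mathbb P(E(U,I))\le K_A\theta^\omega.$$
*In the stable case with $\beta=2$, also $\mathbb P(E(U,I))\le K_{A,k}\theta^{4k}$ for every $k\ge1$.*

*Proof.* Let $\phi=\phi_U$. On $E$ we have $|c|R\le(A+1)\delta$ by (3). Together with (4), this shows that $E$ is contained in
$$E(U,I)\equiv\{|\xi_\phi|+d_\phi>R/(A+2)\}.$$
Put $\ell=|I|$ and $x=R/(s\sqrt\ell)$. Since $|U|\le\theta^2\ell$,
$$y_u\equiv\frac{(A+2)\sigma_u|\Phi_u|}{s\sqrt\ell}\le(A+2)\,\theta\,(2f_u/V)^a.$$
By independence and Lemma 1(ii), the conditional probability is at most $K\int_{\{y>0\}}H(x/y_u)\,du$.

In the Lévy case this is at most $KH(x)\int_U(1+y^2)$. In the stable case it equals $KH(x)\int_Uy^\beta$. The resulting power of $f/V$ is $2a$ or $a\beta$, respectively, and it lies in $[0,2]$. That power is therefore bounded by $1+f^2/V^2$, and both expressions are at most $K_A\theta^\omega G$.

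Take expectations using Lemma 2. The last claim follows in the same way from the last claim of Lemma 1. ∎

The final lemma is deterministic, and it locates an edge and a plateau.

**Lemma 4.** *Let $g\ge0$ be a step function with $N$ cells and $\|g\|^2\ge1/2$. There exist $\ell>0$ and two cells of length at least $\ell$, the higher of which has value $V$, with the following property. The stretch from one to the other, ends included, contains adjacent cells with values $v-\Delta$ and $v$, where $\Delta>0$ and*

$$\Delta^{-2}\le2N^3\ell,\qquad v^2\Delta^{-2}\le8N^3\ell V^2,\qquad V^{-2}\le2N\ell.\tag{5}$$

*Proof.* Let $v_*$ be the value on a longest cell. Since $\int(g-v_*)^2\ge1/2$, some cell has a length $\ell$ and a value at distance $D$ from $v_*$ with $\ell D^2\ge1/(2N)$. Take these two cells. As $g\ge0$, we have $V\ge D$.

Move from the lower cell toward the higher one, and stop at the first value that is at least $V$. Some step rises by $\Delta\ge D/N$ from a value below $V$. Hence $v/\Delta\le1+NV/D\le2NV/D$. Now use $D^{-2}\le2N\ell$. ∎

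### A.3 The main estimate

We use the greedy partition familiar from adaptive approximation (DeVore 1998). Set $t_0=0$ and
$$t_i\equiv\sup\{t\le1:\|f\|_{[t_{i-1},t]}\le2\delta\}.$$
Every cell except the last has seminorm exactly $2\delta$, and the last has seminorm at most $2\delta$. By superadditivity, the number of cells $N=N(f,\delta)$ is finite.

**Proposition 1.** *We have $\mathbb P(E)\le K(\delta N^{3/2})^\omega q^N$. In the stable case with $\beta=2$, this also holds with $4k$ in place of $\omega$ and $K_k$ in place of $K$.*

*Proof.* By (4), on $E$ the variables $\int X\phi_J$ have a common strict sign over all cells $J$ except the last. For any $j$ such cells, this requires that $\xi_{\phi_J}+d_{\phi_J}>0$ for all of them, or that $-\xi_{\phi_J}+d_{\phi_J}>0$ for all of them. By Lemma 1(i), this *sign event* has probability at most $2q^j$.

Put $\eta=\delta N^{3/2}$. If $\eta>1/100$, the bound $2q^{N-1}$ proves the claim. Suppose then that $\eta\le1/100$.

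Let $g$ equal the mean of $f$ on each cell. Then $\|g\|^2\ge1-4N\delta^2\ge1/2$, so Lemma 4 applies. Put
$$h\equiv50\delta^2/\Delta^2\le100\eta^2\ell\le\ell/100.$$

*The edge.* If both adjacent cells in Lemma 4 have length at least $h$, let $U$ be the interval of radius $h$ around their common endpoint. Then $\|g\|_U=\Delta\sqrt{h/2}=5\delta$ and $\int_U(f-g)^2\le8\delta^2$, so $\|f\|_U\ge2\delta$.

Otherwise one of them is shorter than $h$, and we take it as $U$. Being shorter than $\ell$, it lies strictly between the two long cells. It is therefore not the last cell, and $\|f\|_U=2\delta$.

In both cases, (5) gives
$$|U|\le200\eta^2\ell,\qquad\int_Uf^2\le(v\sqrt{2h}+3\delta)^2\le(13\delta v/\Delta)^2\le1352\,\eta^2\ell V^2.$$

*The plateau.* The cell with value $V$ contains an interval $I$ of length $\ell/4$ that does not overlap $U$. We have $\|f\|_I\le2\delta$. By Chebyshev's inequality and (5),
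$$|\{t\in I:f_t<V/2\}|\le16\delta^2/V^2\le32\eta^2\ell\le|I|/8.$$

Thus $(U,I)$ is a $100\eta$-pair at level $V$, with $A=2$. It occupies at most three cells, and $E(U,I)$ is independent of the sign event for the other cells. Lemma 3 gives $\mathbb P(E)\le K\eta^\omega q^{N-4}$, and likewise with $4k$ when $\beta=2$. ∎

### A.4 Proof of Theorem 1

Since $N^jq^N$ is bounded in $N$ for every $j$, Proposition 1 proves (ii) and the upper bound in (i).

*Lower bound in (i).* Take $b=0$ and $\sigma^p=f\equiv1+\mathbf 1_{[1/2,1]}$, so that $\|f\|=1/2$ and $1\le\sigma\le2^{2/\beta}$. Choose $A$, depending only on $\beta$, with $\mathbb P(\|X\|\le A/4)\ge3/4$.

Consider the jumps of $Z$ in $(1/2,1/2+\delta^2/16]$ whose absolute size exceeds $A/\delta$. Their number is Poisson with mean proportional to $\delta^{2+\beta}$. The process $X'$ obtained by deleting them is independent of them, and $\mathbb P(\|X'\|\le A/4)\ge1/2$ for small $\delta$.

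Hence, with probability at least $\delta^{2+\beta}/K$, there is exactly one such jump and $\|X'\|\le A/4$. If $y$ is the resulting jump of $X$, then
$$\|f-X/y\|\le\delta/4+\delta/4=\delta\|f\|,$$
so $|\operatorname{Corr}(f,X)|\ge r$. Monotonicity in $r$ extends the bound to all $\delta\in(0,1)$.

*Part (iii).* Choose $\gamma\in(1/\beta,1/(2p))$, or any $\gamma>1/\beta$ for the logarithm. Take $b=0$ and
$$\sigma=1+\mathbf 1_{[1/2,1]}+w^{-\gamma}\mathbf 1_{[1/2,1/2+w)}.$$
As $w\downarrow0$, the function $\sigma^p$ (or $\log\sigma$) converges in $L^2$ to a step function with a single jump at $1/2$. By self-similarity,
$$\big\|w^{\gamma-1/\beta}X-\zeta_w\mathbf 1_{[1/2,1]}\big\|\xrightarrow{\mathbb P}0,\qquad\zeta_w\equiv w^{-1/\beta}(Z_{1/2+w}-Z_{1/2}).$$
The variable $\zeta_w$ has the law of $Z_1$, which has no atom at zero. The absolute correlation therefore tends to one in probability. ∎

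### A.5 Proof of Theorem 2

Proposition 1 gives the upper bounds $K\delta^2$. We prove the lower bounds in Step 1 and the matching asymptotic upper bounds in Steps 2–4.

**Step 1: Lower bounds.** Put $u(s)=(1+\tanh s)/2$ and
$$e_s\equiv\mathbf 1_{[u(s),1]}\big/\sqrt{u(s)(1-u(s))}.$$
Then $\|e_s\|=1$ and $\operatorname{Corr}(e_s,e_t)=e^{-|s-t|}$.

Fix $\kappa'\in(0,\kappa)$ and $s_1=s_0+2\kappa'$. Let $\mu$ be half of Lebesgue measure on $[s_0,s_1]$, plus a mass of $1/2$ at each endpoint. This is the classical equilibrium measure of the Ornstein–Uhlenbeck kernel: direct integration gives $\int e^{-|s-t|}\mu(dt)=1$ for $s\in[s_0,s_1]$.

Hence $f\equiv\int e_t\,\mu(dt)$ has $\|f\|^2=1+\kappa'$, and
$$\operatorname{Corr}(f,e_s)=(1+\kappa')^{-1/2}>r\quad\text{for }s\in[s_0,s_1].$$

Let $Z$ be symmetric $\beta$-stable with $\beta<1$, so that $Z$ is the sum of its jumps. On a fixed interval, the ordered absolute jumps are proportional to $\Gamma_j^{-1/\beta}$, where $\Gamma_j$ are the arrival times of a unit Poisson process. They occur at independent uniform times (LePage, Woodroofe and Zinn 1981). As $\beta\downarrow0$, we have $\sum_{j\ge2}(\Gamma_1/\Gamma_j)^{1/\beta}\to0$ almost surely. After normalization, the path thus converges uniformly to a single step at a uniform time.

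Taking $Y=f$ and $s_0=-\kappa'$ gives $\Pi^{\mathrm Y}(r)\ge u(\kappa')-u(-\kappa')=\tanh\kappa'$.

For (i), take $\sigma=f^{1/p}$. It vanishes before $u(s_0)$, and it is bounded above and away from zero afterwards. The limiting step of $X$ is therefore uniform on $[u(s_0),1]$. The lower limit of $\mathbb P(|\operatorname{Corr}(f,X)|>r)$ as $\beta\downarrow0$ is at least
$$\frac{u(s_1)-u(s_0)}{1-u(s_0)}=1-\frac{1+e^{2s_0}}{1+e^{2s_1}},$$
which tends to $1-e^{-4\kappa'}$ as $s_0\to\infty$. To make $\sigma$ positive, use $(f+\varepsilon)^{1/p}$ and let $\varepsilon\downarrow0$ first. The bound is preserved because the inequality defining the event is strict. Finally, let $\kappa'\uparrow\kappa$.

**Step 2: Reduction to a single step.** Return to the conventions of Section A.1. Fix $a\in[0,1]$, and take any sequence of triples $(\delta,f,Z)$ along which $\delta\to0$ and $\mathbb P(E)/\delta^2$ converges. We must show that the limit is at most $4$, and at most $1$ if $a=0$. We may pass to subsequences freely.

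If $N\to\infty$, the limit is zero by Proposition 1. So assume that $N$ is bounded. Let $m$ be the least integer for which, along some subsequence, there are step functions $g\ge0$ with $m$ cells and
$$\int(f-g)^2\le A^2\delta^2$$
for a constant $A\ge2$. Pass to that subsequence. Since $\|g\|\to1$, we have $m\ge2$.

Consider a jump of $g$ at $u_0$, with absolute size $\Delta$ and upper value $v\ge\Delta$, and put $h=\delta^2/\Delta^2$. Then $h$ is negligible relative to the lengths of both adjacent cells. Otherwise, along a subsequence, the shorter cell could be given its neighbor's value at an $L^2$ cost of $O(\delta)$, contradicting the minimality of $m$.

Fix $L\ge9(A+2)^2$, and let $U=[u_0-Lh,u_0+Lh]$. Then
$$\|f\|_U\ge(\sqrt{L/2}-A)\delta\ge2\delta,\qquad\int_Uf^2=O(v^2h).$$
In the higher adjacent cell, the set $\{f<v/2\}$ has measure at most $4A^2h$. So $U$ and either middle quarter $I$ of that cell form a $\theta$-pair at level $v$, with
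$$\theta^2=O(h/|I|)\to0.\tag{6}$$

Suppose that $m\ge3$, and apply Lemma 4 to $g$. By (5), the interval $U$ around the selected jump and a middle quarter of the cell with value $V$ form a pair at level $V$ with $\theta=O(\delta)$. Any other jump gives a second pair as in (6). The four intervals can be chosen not to overlap. Lemma 3 and independence then give $\mathbb P(E)=o(\delta^2)$. We may therefore assume that $m=2$.

**Step 3: Reduction to a single large jump.** Now $\Delta^2u_0(1-u_0)=\|g\|^2\to1$. If $a>0$, let $C$ be the higher cell. If $a=0$, let $C=[0,1]$, and replace $f$ by a constant minus $f$ if necessary so that the higher cell is the longer one.

Put $\ell=|C|$ and $\varepsilon=h/\ell$. Then $\varepsilon\le(1+o(1))\delta^2$ if $a>0$, and $\varepsilon\le(1/4+o(1))\delta^2$ if $a=0$. It remains to prove
$$\limsup\mathbb P(E)/\varepsilon\le4.\tag{7}$$

Multiplying $\sigma$ by a constant does not change $E$, so take $\sigma=(f/v)^a$. Then
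$$\int_U\sigma^2=O(h),\qquad\int_C\sigma^2=O(\ell),\qquad|\{t\in C:\sigma_t<1/2\}|=O(h).$$

Fix $M>0$. Choose $x>0$ with $\ell H(x)=M$, or set $x=0$ if $\ell H(0)\le M$. Call a jump of $Z$ *large* if its absolute size exceeds $x$. Large jumps arrive at rate at most $M/\ell$. Let $X^\circ$ be $X$ with the large jumps of $Z$ deleted. For every interval $J$,
$$\mathbb E\|X^\circ\|_J^2\le|J|\,\frac{Mx^2}{\ell}\int_J\sigma^2.$$

Apply Lemma 3 to the pair in (6), for which $|I|\ge\ell/8$ and $s=2^{-a}$. If $R<xs\sqrt{|I|}$, then $G\ge M/8$. This part of $E$ has probability at most
$$K_{A,L}\,\varepsilon\,\mathbb E[G\mathbf 1_{\{G\ge M/8\}}]\le K_{A,L}\,\varepsilon/M.$$
We discard it. On the rest of $E$, the inequality $|c|R\le(A+1)\delta$ gives
$$|c|x\sqrt\ell\le K_A\delta.\tag{8}$$

We also discard four events, each of probability $o(\varepsilon)$ for fixed $L$ and $M$.

(a) $\|X^\circ\|_U>\varepsilon^{1/4}x\sqrt\ell$. This has probability $O(\varepsilon^{3/2})$.

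(b) The interval $U$ contains at least two large jumps. This has probability $O(\varepsilon^2)$.

(c) The interval $U$ contains a large jump at which $\sigma_->\varepsilon^{-1/8}$. This has probability $O(\varepsilon^{5/4})$.

(d) The interval $U$ contains a large jump, and some component $J$ of $C\setminus U$ has one of the following properties:

* $\|X^\circ\|_J>\varepsilon^{-1/8}x\sqrt\ell$;
* $J$ contains a large jump at which $\sigma_-<1/2$;
* $J$ contains a large jump within $\varepsilon^{1/4}\ell$ of an endpoint of $J$, or of another large jump in $J$.

The three properties in (d) have total probability $O(\varepsilon^{1/4})$ and are independent of the increments on $U$. Hence (d) has probability $O(\varepsilon^{5/4})$.

On what remains of $E$, (8) gives $|c|\|X^\circ\|_U\le K_A\varepsilon^{1/4}\delta$, while $|c|\|X\|_U\ge\delta$. So $U$ contains exactly one large jump. Denote its time by $\tau$ and its size by $z$.

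**Step 4: The location and rank of the jump.** By (3), $f$ is within $(1+K_A\varepsilon^{1/4})\delta$, in $L^2(U)$, of a step function $g_\tau$ whose only break is at $\tau$. Let $S$ be the deterministic set of all times in $U$ with this property.

To bound its diameter, center time at $u_0$, divide time by $h$, and divide values by $\Delta$. Distances in $L^2$ are then divided by $\delta$, and $g$ becomes a unit step at zero on $[-L,L]$. For $t\in S$, the function $g_t$ is within $A+2$ of $g$.

A step function with its break at $t$ has squared distance at least $L|t|/(L+|t|)\ge|t|/2$ from $g$. Hence $|t|\le2(A+2)^2\le L/2$. The two values of $g_t$ are therefore within
$$\varrho\equiv(A+2)\sqrt{2/L}<1/2$$
of the corresponding values of $g$.

For $t<t'$ in $S$, it follows that $|g_t-g_{t'}|\ge1-2\varrho$ on $(t,t')$. The distance between $g_t$ and $g_{t'}$ is at most $2+o(1)$. In the original units, this gives
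$$\operatorname{diam}S\le(4+o(1))(1-2\varrho)^{-2}h.\tag{9}$$

Next we show that $|z|$ is strictly larger than every other absolute jump of $Z$ in $C\cup U$. Since (c) is excluded,
$$\delta\le|c|\|X\|_U\le|cz|\,\varepsilon^{-1/8}\sqrt{2Lh}+o(\delta),$$
so that $|cz|\sqrt\ell\ge\delta\varepsilon^{-3/8}/K_L$.

Suppose that a jump at least as large occurs in $C\setminus U$. Let $J'$ be the interval of radius $\varepsilon^{1/4}\ell$ around it. Since (d) is excluded, $J'$ lies in one cell of $g$ and contains no other large jump. By (3) and (8),
$$(A+1)\delta\ge|c|\|X\|_{J'}\ge\tfrac12|cz|\sqrt{\varepsilon^{1/4}\ell/2}-K_A\delta\varepsilon^{-1/8}\ge\delta\big(\varepsilon^{-1/4}/K_L-K_A\varepsilon^{-1/8}\big).$$
This is impossible for small $\varepsilon$.

Given the number and sizes of the large jumps in $C\cup U$, their times are independent and uniform. The probability that a strictly largest one exists and falls in $S$ is thus at most $\operatorname{diam}S/\ell$. By (9),
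$$\limsup\mathbb P(E)/\varepsilon\le4(1-2\varrho)^{-2}+K_{A,L}/M.$$
Letting $M\to\infty$ and then $L\to\infty$ proves (7). ∎

### A.6 Proof of Theorem 3

Constants may now depend on $\alpha$ and $\beta$.

*Upper bound.* Condition on $Y$ and apply Proposition 1 with $a=0$. This gives
$$\mathbb P(E)\le K\delta^{2+\beta}\,\mathbb E[N^6q^N],\qquad N=N(Y/\|Y\|,\delta).$$
It suffices to show that $\mathbb P(N\le n)\le Kn^5\delta^\alpha$ for all $n\ge1$.

Divide $[0,1]$ into $2n$ equal intervals $J_i$. Let $O_i$ be the supremum over $J_i$ of the absolute change in $Y$ from the left endpoint. Then $\|Y\|\le2n\max_iO_i$.

If $N\le n$, at least two of the intervals each lie within a single cell of the greedy partition. Hence, for some $i\ne j$,
$$\|Y\|_{J_j}\le2\delta\|Y\|\le4n\delta O_i.$$
We have $\mathbb P(\sup_{t\le1}|Y_t|\ge y)\le Ky^{-\alpha}$ by Lévy's inequality. By independence and self-similarity, each pair $(i,j)$ contributes at most $K(n^{3/2}\delta)^\alpha\,\mathbb E\|Y\|^{-\alpha}$. The expectation is finite by Lemma 2, applied to $Y$ with $I=[0,1]$ and $s=1$. Summing over the pairs proves the claim.

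*Lower bound.* Choose $A$ so that $\|Y\|\vee\|Z\|\le A/20$ with probability at least $3/4$. Consider the event that:

* each process has exactly one jump of absolute size above $A/\delta$;
* the jump $y$ of $Y$ occurs at a time $\tau\in[1/4,1/2]$, and the jump $z$ of $Z$ occurs in $[\tau,\tau+\delta^2/400]$;
* after these jumps are deleted, both processes have seminorm at most $A/20$.

As in Section A.4, this event has probability at least $\delta^{2+\alpha+\beta}/K$ for small $\delta$. On it,
$$\|Y/y-Z/z\|\le3\delta/20,\qquad\|Y/y\|\ge\sqrt3/4-1/20>3/20.$$
Therefore $|\operatorname{Corr}(Y,Z)|\ge r$. Monotonicity in $r$ covers the remaining values of $\delta$. ∎

## References

Bicki, G. and Akdogan, T. (2026). How market volatility responds to a preceding price trend: A lag-resolved measurement in cryptocurrencies and equities. arXiv:2611.04533.

Chen, D., Li, J., Xie, T., and Yan, C. (2026). Glivenko–Cantelli theorems for integrated volatility functionals in pure-jump semimartingales with an application to cryptocurrency markets. arXiv:2609.07301.

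DeVore, R. A. (1998). Nonlinear approximation. *Acta Numerica*, 7:51–150.

Ernst, P. A., Rogers, L. C. G., and Zhou, Q. (2019). The distribution of Yule's "nonsense correlation". Preprint.

Ernst, P. A., Shepp, L. A., and Wyner, A. J. (2017). Yule's "nonsense correlation" solved! *Annals of Statistics*, 45:1789–1809.

Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 9:290–308.

*Exact Laws of Yule's Nonsense Correlation for Two and Three Random Walks* (2026). arXiv:2612.27038.

Granger, C. W. J. and Newbold, P. (1974). Spurious regressions in econometrics. *Journal of Econometrics*, 2:111–120.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*. Springer, third edition.

LePage, R., Woodroofe, M., and Zinn, J. (1981). Convergence to a stable distribution via order statistics. *Annals of Probability*, 9:624–632.

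Phillips, P. C. B. (1986). Understanding spurious regressions in econometrics. *Journal of Econometrics*, 33:311–340.

Phillips, P. C. B. (1990). Time series regression with a unit root and infinite-variance errors. *Econometric Theory*, 6:44–62.

Pruitt, W. E. (1981). The growth of random walks and Lévy processes. *Annals of Probability*, 9:948–956.

Tsay, W.-J. (1999). Spurious regression between I(1) processes with infinite variance errors. *Econometric Theory*, 15:622–628.

Xie, Z. and Zhu, L. (2026). Nonsense rank correlations between independent random walks. arXiv:2611.20572.

Yule, G. U. (1926). Why do we sometimes get nonsense-correlations between time-series? *Journal of the Royal Statistical Society*, 89:1–63.
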